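# The Exact Threshold and Error Exponent of Truncation in Variational Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational resampling (VR) deterministically turns $N$ weighted particles into $M$ equally weighted ones. Finke et al. (2026) proved that, when $M=\mathrm O(N)$, a single VR step discards the region in which the potential lies below a sufficiently small level, with probability $1-\mathrm O(1/N)$. In this paper, we obtain the sharp form of this result. We first identify the distribution that VR approximates, and with it the critical level at which the truncation probability switches from 1 to 0. We then show that, below this level, truncation fails with exponentially small probability. We compute the exact exponent and give a finite-sample bound which attains it. No second moment of the weights is needed. Finally, we determine the limit, the critical level and the exact exponent at every fixed time step of a sequential Monte Carlo algorithm that uses VR.

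## 1 INTRODUCTION

Sequential Monte Carlo (SMC) algorithms propagate, weight and resample a population of particles (Gordon et al., 1993; Chopin and Papaspiliopoulos, 2020). Most of their theory assumes that resampling is unbiased. This includes the large-deviation analysis of Del Moral and Guionnet (1998).

*Variational resampling (VR)* (Kviman et al., 2024) is deterministic and falls outside this theory. Finke et al. (2026) showed that it cuts off the tails of the target. The subject of this work is where exactly the cut lies and how likely it is to occur.

**Sampling–importance resampling.** We start with a single resampling step and turn to SMC in Section 3. The target is
$$\pi(\mathrm dx):=G(x)\mu(\mathrm dx)/\mathcal Z,$$
where $\mu$ is a probability measure on $\mathsf X=\mathbb R^D$, $G\colon\mathsf X\to(0,\infty)$ is a measurable potential and $\mathcal Z:=\mu(G)=\int G\,\mathrm d\mu$. Given IID particles $X^1,\dots,X^N\sim\mu$, a resampling scheme chooses offspring counts $K^1,\dots,K^N$ which sum to $M$. With $W^n:=G(X^n)/\sum_lG(X^l)$, we write
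$$\mu^N:=\frac1N\sum_{n=1}^N\delta_{X^n},\qquad \hat\pi^N:=\sum_{n=1}^NW^n\delta_{X^n},\qquad \tilde\pi^M:=\frac1M\sum_{n=1}^NK^n\delta_{X^n}.$$
Test functions are measurable, KL is the Kullback–Leibler divergence, and $\|\eta-\eta'\|:=\sup_{0\le f\le1}|\eta(f)-\eta'(f)|$. In limit statements, $N\to\infty$ and $M$ depends on $N$.

**Variational resampling.** Let $a_0:=1$ and $a_k:=(k+1)^{k+1}/k^k$ for $k\ge1$. VR minimises $\mathrm{KL}(\tilde\pi^M\|\hat\pi^N)$ by the following greedy rule.

> **Algorithm 1 (VR – Kviman et al. 2024).** Start from $K^1=\dots=K^N=0$ and repeat $M$ times:
> 1. find an index $n$ which maximises $G(X^n)/a_{K^n}$;
> 2. increase $K^n$ by one.

Böcherer and Geiger (2016) studied the same rule for a fixed probability vector and bounded its error as $M\to\infty$. In apportionment theory, it is the *divisor method* (Balinski and Young, 2001) associated with the identric mean (Agnew, 2008). Janson (2014) analysed the rounding errors of linear divisor methods for a fixed number of parties, which corresponds to fixed $N$.

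To our knowledge, the best available result on truncation by VR is Proposition 2 of Finke et al. (2026). For $\alpha\in(0,1]$ and $\beta>0$, let
$$F:=\{\tilde\pi^M(G\ge\beta)<\alpha\}$$
be the event that truncation *fails*, and let $\xi_\beta:=\max\{\lfloor G/(\mathrm e\beta)-1\rfloor,0\}$. They assume that $G(X^1)$ has a continuous law and that $\mu(G^2)<\infty$. For $\beta$ so small that $\mu(\xi_\beta)>\alpha M/N$, they prove
$$\mathbb P(F)\le\frac{\mathrm{var}_\mu(\xi_\beta)}{\mathrm{var}_\mu(\xi_\beta)+N(\mu(\xi_\beta)-\alpha M/N)^2}.\tag{1}$$
This leaves open the true range of $\beta$, the true order of $\mathbb P(F)$, and the effect of repeated resampling.

**Contributions.** We answer these three questions.

1. We find the limit of $\tilde\pi^M$ and prove that VR is consistent if and only if $M/N\to\infty$ (Proposition 1).
2. We find the critical level $\beta^*$ for every $\alpha$. It lies strictly above the range of (1) in every model. Below it, we compute $\lim N^{-1}\log\mathbb P(F)$ and give a bound with this exponent for all $N$ and $M$ (Theorem 1). Only $\mu(G)<\infty$ is needed in place of $\mu(G^2)<\infty$.
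3. For $\alpha=1$, we show that the transition at $\beta^*$ has a Gaussian profile of width $N^{-1/2}$ (Proposition 2).
4. We obtain the limit, the critical level and the exact exponent at each step of an SMC algorithm, where the particles are dependent (Theorem 2).

## 2 TRUNCATION BY VARIATIONAL RESAMPLING

### 2.1 Motivating example

Consider the example of Finke et al. (2026) in which $\mu=\mathrm N(0,5)$, $G(x)=\exp(-0.4x^2)$ and $\pi=\mathrm N(0,1)$. Take $M=N$. Evaluating the formulas of the next two subsections gives the following picture.

1. *Limit.* VR converges to $(\mathbb I_{[-x_0,x_0]}+\mathbb I_{[-x_1,x_1]})\mu$, where $x_0\approx2.11$ and $x_1\approx1.00$. It discards a region of $\pi$-probability about $3.5\%$.
2. *Threshold.* The probability that all resampled particles lie in $[-x,x]$ tends to 1 for $x>x_0$ and to 0 for $x<x_0$. The bound (1) applies only when $x$ exceeds approximately $2.497$.

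For $N=1000$, the upper bounds on the probability that some resampled particle lies outside $[-x,x]$ compare as follows.

| $x$ | Bound (1) | Theorem 1 |
|---|---|---|
| 2.3 | not applicable | $\mathrm e^{-60}$ |
| 2.5 | $0.95$ | $\mathrm e^{-200}$ |
| 3.0 | $0.0014$ | $\mathrm e^{-700}$ |

### 2.2 Limiting distribution

The following assumption is in force throughout Section 2.

**Assumption 1.** *$\mu(G)<\infty$, and $\mu(G=u)=0$ for every $u>0$.*

For a *cutoff* $\gamma>0$, define
$$\kappa_\gamma(x):=\#\{k\ge0\mid G(x)\ge\gamma a_k\}.$$
Thus $\kappa_\gamma(x)>0$ if and only if $G(x)\ge\gamma$. Since $a_k/\mathrm e=\exp\int_k^{k+1}\log u\,\mathrm du$, we have $k<a_k/\mathrm e<k+\frac12$ and $a_k/\mathrm e-k\to\frac12$. Hence
$$-\tfrac12<\kappa_\gamma-\frac{G}{\mathrm e\gamma}<1.\tag{2}$$

Let $\mathcal P$ be the set of probability measures $\eta\ll\mu$ with $\eta(G)<\infty$. For $\eta\in\mathcal P$, (2) and dominated convergence show that $\gamma\mapsto\eta(\kappa_\gamma)$ is continuous and non-increasing, with limits $\infty$ and $0$. For $r>0$, let $\gamma_r(\eta)$ be the largest solution of $\eta(\kappa_\gamma)=r$, and set
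$$\Psi_r(\eta)(\mathrm dx):=r^{-1}\kappa_{\gamma_r(\eta)}(x)\,\eta(\mathrm dx),\qquad \gamma_r:=\gamma_r(\mu),\qquad\pi_r:=\Psi_r(\mu).$$

**Proposition 1.**

1. *If $M/N\to r\in(0,\infty)$, then $\tilde\pi^M(f)\to\pi_r(f)$ in probability for every bounded $f$. Moreover, $\pi_r\ne\pi$.*
2. *$\tilde\pi^M(f)\to\pi(f)$ in probability for every bounded $f$ if and only if $M/N\to\infty$.*
3. *If $G(X^1)$ has a Lebesgue density, then $r\|\pi_r-\pi\|\to1/8$ as $r\to\infty$. If also $\mu(G^2)<\infty$, then*
$$\sup_{0\le f\le1}\mathbb E[(\tilde\pi^M(f)-\pi(f))^2]=\mathrm O(1/N)\quad\Longleftrightarrow\quad N^{3/2}=\mathrm O(M).$$

VR therefore needs of order $N^{3/2}$ offspring to reach the rate which multinomial resampling reaches with $N$. The propositions and theorems are proved in Supplementary Appendix A.

### 2.3 Threshold and exponent

Fix $\alpha\in(0,1]$ and $\beta>0$. If $\mu(G<\beta)=0$, then $\mathbb P(F)=0$. Otherwise, lowering $\beta$ to the essential supremum of $G$ on $\{G<\beta\}$ changes $F$ only by a null set. We may therefore assume that $\beta$ is *regular*, meaning that $\mu(\gamma\le G<\beta)>0$ for every $\gamma<\beta$. Define
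$$\beta^*:=\max\{b>0\mid\pi_r(G\ge b)\ge\alpha\},$$
$$I_r:=\inf\{\mathrm{KL}(\eta\|\mu)\mid\eta\in\mathcal P,\ \Psi_r(\eta)(G\ge\beta)<\alpha\}.$$
In words, $I_r$ is the cost of the cheapest change of proposal under which truncation fails. To compute it, we split $\kappa_\gamma$ into a high part $h_\gamma:=\kappa_\gamma\mathbb I_{\{G\ge\beta\}}$ and a low part $\ell_\gamma:=\kappa_\gamma\mathbb I_{\{G<\beta\}}$.

**Theorem 1.** *Let Assumption 1 hold, let $\alpha\in(0,1]$ and let $\beta$ be regular.*

1. *For every $r>0$, $I_r$ is finite and equals $\inf_{0<\gamma<\beta}J_r(\gamma)$, where*
$$J_r(\gamma):=\sup_{\lambda,\theta\ge0}\big\{\theta(1-\alpha)r-\lambda\alpha r-\log\mu(\mathrm e^{\theta\ell_\gamma-\lambda h_\gamma})\big\}.$$
*If $\alpha=1$, this reduces to*
$$I_r=\sup_{\lambda\ge0}\big\{-\lambda r-\log\mu(\mathrm e^{-\lambda\kappa_\beta})\big\}.\tag{3}$$
2. *For all $N,M\in\mathbb N$, with $I:=I_{M/N}$,*
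$$\mathbb P(F)\le\begin{cases}\mathrm e^{-NI},&\text{if }\alpha=1,\\ \big(1+N(N+1)I\big)\,\mathrm e^{-NI},&\text{if }\alpha<1.\end{cases}$$
3. *If $M/N\to r\in(0,\infty)$, then $N^{-1}\log\mathbb P(F)\to-I_r$.*
4. *In the same regime, $\mathbb P(F)\to1$ if $\beta>\beta^*$, whereas $I_r>0$ if $\mu(\beta\le G<\beta^*)>0$.*

The last condition holds for every regular $\beta<\beta^*$ when the support of $G(X^1)$ is an interval. In general, Part 4 omits only those $\beta$ for which $F$ coincides almost surely with the failure event at $\beta^*$.

To compare with (1), we use the following inclusion, proved in Lemma 1:
$$F\subseteq\{\mu^N(\kappa_\beta)<\alpha M/N\}\quad\text{almost surely.}\tag{4}$$
By (2), $\xi_\beta\le\kappa_\beta$, with strict inequality on $\{G\ge\beta\}$. So (1) follows from (4) and Cantelli's inequality. Furthermore, $\beta^*\ge\gamma_r$ gives
$$\mu(\xi_{\beta^*})<\mu(\kappa_{\beta^*})\le r\,\pi_r(G\ge\beta^*)=\alpha r.$$
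As $\beta\mapsto\mu(\xi_\beta)$ is continuous and non-increasing, the range of (1) at $M/N=r$ ends strictly below $\beta^*$.

Exponential decay persists when $M/N$ does not converge.

**Corollary 1.** *Suppose that $M=\mathrm O(N)$ and $\mu(\kappa_\beta)>\alpha\limsup M/N$, as is the case for all small $\beta$. Then $\mathbb P(F)\le\mathrm e^{-cN}$ for some $c>0$ and all large $N$.*

*Proof.* Choose $k$ with $\mu(\min\{\kappa_\beta,k\})>\alpha\limsup M/N$. Then apply (4) and Hoeffding's inequality to this bounded function. □

For $\alpha=1$, we can also describe the transition itself. Let $\Phi$ be the standard normal distribution function.

**Proposition 2.** *Let $\alpha=1$, $\mu(G^2)<\infty$ and $M/N=r+\mathrm o(N^{-1/2})$ with $r>0$. Suppose that, at $\gamma_r$, the function $m(\gamma):=\mu(\kappa_\gamma)$ is differentiable and $\gamma\mapsto\mu(G<\gamma)$ has a positive derivative. Then $\beta^*=\gamma_r$, $m'(\gamma_r)<0$ and $v^2:=\mathrm{var}_\mu(\kappa_{\gamma_r})>0$. For every $z\in\mathbb R$,*
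$$\mathbb P\big(\tilde\pi^M(G\ge\beta^*+z/\sqrt N)=1\big)\to\Phi\big(m'(\gamma_r)z/v\big).$$

The weighted VR scheme of Finke et al. (2026) retains the same particles as VR. Hence Theorem 1 with $\alpha=1$ and Proposition 2 apply to it unchanged.

## 3 SEQUENTIAL MONTE CARLO

### 3.1 Setup

**State-space models.** Consider a model with initial density $q_1$, transition densities $q_t(x,\cdot\,)$ and potentials $G_t$, the latter being the likelihoods of fixed observations. Let Leb denote Lebesgue measure on $\mathsf X$.

**Assumption 2.** *Each $q_t$ is a strictly positive Lebesgue density. Each $G_t$ is positive, measurable and bounded, with $\mathrm{Leb}(G_t=u)=0$ for all $u$.*

All four models in the experiments of Finke et al. (2026) satisfy this assumption. For their stochastic volatility model, the observations must be non-zero.

> **Algorithm 2 (SMC with VR).** Draw $X_1^1,\dots,X_1^N$ independently from $q_1$. For $t=1,2,\dots$:
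> 1. obtain $K_t^{1:N}$ by applying Algorithm 1 to $X_t^{1:N}$, with $G=G_t$ and $M=N$;
> 2. form $X_{t+1}^{1:N}$ by drawing $K_t^n$ points from $q_{t+1}(X_t^n,\cdot\,)$ for each $n$, all independently.

Put $\eta_t^N:=N^{-1}\sum_n\delta_{X_t^n}$ and $\tilde\pi_t^N:=N^{-1}\sum_nK_t^n\delta_{X_t^n}$. Let $\kappa^{(t)}_\gamma$ and $\Psi^{(t)}$ be $\kappa_\gamma$ and $\Psi_1$ with $G_t$ in place of $G$. The map $\Psi^{(t)}$ is defined on all probability measures with a Lebesgue density. The limits will be
$$\eta_1:=q_1,\qquad\bar\pi_t:=\Psi^{(t)}(\eta_t),\qquad\eta_{t+1}:=\int\bar\pi_t(\mathrm dx)\,q_{t+1}(x,\cdot\,).$$

**Independent trees.** We realise Algorithm 2 by pruning $N$ independent trees. Comparison with independent branching processes is a familiar device for fixed-size selection models (e.g., Bérard and Gouéré, 2010). Here we need a comparison that also holds for atypical trees.

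Fix $t$. Generation $s$ of a tree consists of the labels $u\in\mathbb N^{s-1}$, and the children of $u$ are $u1,u2,\dots$. Let $\Omega$ be the Polish space of assignments of a position $x_u\in\mathsf X$ to every label of generation at most $t$. Under the law $\mathbf P$, the root has density $q_1$. Given the earlier generations, the positions in generation $s$ are independent, with density $q_s(x,\cdot\,)$ if the parent is at $x$.

Cutoffs $g_1,\dots,g_t>0$ determine sets of *living* labels. The set $B_1$ contains only the root, and
$$B_{s+1}:=\{uj\mid u\in B_s,\ 1\le j\le\kappa^{(s)}_{g_s}(x_u)\}.$$
For a probability measure $\mathbf Q\ll\mathbf P$, we choose the cutoffs recursively. Given $g_1,\dots,g_{s-1}$, let
$$\eta_s^{\mathbf Q}(f):=\mathbb E_{\mathbf Q}\Big[\sum_{u\in B_s}f(x_u)\Big],$$
and let $g_s$ be the largest solution of $\eta_s^{\mathbf Q}(\kappa_g^{(s)})=1$. By induction, each $\eta_s^{\mathbf Q}$ is a probability measure with a Lebesgue density. Set $\bar\pi_t^{\mathbf Q}:=\Psi^{(t)}(\eta_t^{\mathbf Q})$. Conditioning on successive generations shows that $\eta_t^{\mathbf P}=\eta_t$ and $\bar\pi_t^{\mathbf P}=\bar\pi_t$.

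### 3.2 Results

Let $\alpha\in(0,1]$ and let $\beta$ satisfy $\mathrm{Leb}(G_t<\beta)>0$. Define
$$F_t:=\{\tilde\pi_t^N(G_t\ge\beta)<\alpha\},\qquad\beta_t^*:=\max\{b>0\mid\bar\pi_t(G_t\ge b)\ge\alpha\},$$
$$\mathcal I_t:=\inf\{\mathrm{KL}(\mathbf Q\|\mathbf P)\mid\mathbf Q\ll\mathbf P,\ \bar\pi_t^{\mathbf Q}(G_t\ge\beta)<\alpha\}.$$

**Theorem 2.** *Under Assumption 2, the following hold for every $t\in\mathbb N$.*

1. *There is $c_t>0$ such that, for all $N$, all $\varepsilon>0$ and all $|f|\le1$,*
$$\mathbb P\big(|\eta_t^N(f)-\eta_t(f)|+|\tilde\pi_t^N(f)-\bar\pi_t(f)|>\varepsilon\big)\le2(t+2)\,\mathrm e^{-c_tN\varepsilon^2}.$$
2. *$N^{-1}\log\mathbb P(F_t)\to-\mathcal I_t$.*
3. *$\mathbb P(F_t)\to1$ exponentially fast if $\beta>\beta_t^*$, whereas $\mathcal I_t>0$ if $\mathrm{Leb}(\beta\le G_t<\beta_t^*)>0$.*

We note two consequences.

1. *Inconsistency at every step.* Suppose that $G_t$ has essential infimum zero, as in the four models above. Then $\bar\pi_t$ vanishes on a set to which the true filter gives positive mass.
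2. *Limit of the likelihood estimate.* The estimate $\prod_{t\le T}\eta_t^N(G_t)$ converges in probability to $\prod_{t\le T}\eta_t(G_t)$. For example, if $\sup G_t<4\inf G_t$ for all $t$, then every $\Psi^{(t)}$ is the identity, because $a_1=4$. The limit is then the product of the marginal likelihoods of the individual observations.

## 4 CONCLUSION

We have located the level at which VR truncates its target and computed the exact exponential rate at which truncation fails, both for one step and within SMC. Three questions are not covered. The critical window is described only for one step with $\alpha=1$. The constants in Theorem 2 depend on $t$. Theorem 2 also concerns the standard weights, and not the smoothing weights of Kviman et al. (2024).

# Supplementary Materials

## A PROOFS

Call the numbers $G(X^n)/a_k$, $k\ge0$, the *bids* of Particle $n$, and let $\Gamma$ be the $M$th largest of all bids. The first claim below is the standard description of a divisor method.

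**Lemma 1.** *Almost surely, $K^n=\kappa_\Gamma(X^n)$ for all $n$, the inclusion (4) holds, and for every $\gamma>0$,*
$$\Gamma\ge\gamma\iff\mu^N(\kappa_\gamma)\ge M/N,\tag{5}$$
$$\sum_n|K^n-\kappa_\gamma(X^n)|=\Big|M-\sum_n\kappa_\gamma(X^n)\Big|.\tag{6}$$

*Proof.* The bids are almost surely distinct, and those of each particle decrease to zero. Hence Algorithm 1 selects the $M$ largest. Since $\kappa_\gamma(X^n)$ counts the bids of Particle $n$ that are at least $\gamma$, the formula for $K^n$ and (5) follow. The differences $\kappa_\Gamma(X^n)-\kappa_\gamma(X^n)$ are all non-negative or all non-positive, which gives (6).

On $F$, some particle with $G(X^n)<\beta$ has offspring, so $\Gamma<\beta$. Thus $\mu^N(\kappa_\beta)\le\mu^N(h_\Gamma)<\alpha M/N$. □

**Proof (of Proposition 1).** *Part 1.* For $|f|\le1$, (6) gives
$$\Big|\tilde\pi^M(f)-\frac NM\mu^N(\kappa_\gamma f)\Big|\le\Big|1-\frac NM\mu^N(\kappa_\gamma)\Big|.\tag{7}$$
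Take $\gamma=\gamma_r$ and apply the law of large numbers. The density $\mathrm d\pi_r/\mathrm d\mu$ takes countably many values, while $G$ has no atoms under $\mu$. Hence $\pi_r\ne\pi$.

*Part 2.* By (2), $K^n=G(X^n)/(\mathrm e\Gamma)+\Delta^n$ with $|\Delta^n|<1$. Therefore $K^n-MW^n=\Delta^n-W^n\sum_l\Delta^l$, and $\|\tilde\pi^M-\hat\pi^N\|\le N/M$. Since $\hat\pi^N$ is consistent, $M/N\to\infty$ is sufficient.

Otherwise, $M/N\to r\in[0,\infty)$ along a subsequence. For $r>0$, use Part 1. For $r=0$, choose $\beta$ with $0<\mu(G<\beta)<1$. By (5), $\tilde\pi^M(G\ge\beta)=1$ with probability tending to one, although $\pi(G\ge\beta)<1$.

*Part 3.* Put $Y:=G/(\mathrm e\gamma_r)$ and $\Delta:=\kappa_{\gamma_r}-Y$. Since $r=\mu(Y)+\mu(\Delta)$,
$$r\|\pi_r-\pi\|=\tfrac12\,\mu\big(|\Delta-\mu(\Delta)G/\mathcal Z|\big).$$
As $r\to\infty$, we have $\gamma_r\to0$ and so $Y\to\infty$. By the Riemann–Lebesgue lemma, the fractional part of $Y$ converges in law to the uniform distribution. (Janson, 2014, treats rounding errors by a similar equidistribution argument.)

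Now $\kappa_{\gamma_r}$ is the integer nearest to $Y$ unless $Y\in\bigcup_k[a_k/\mathrm e,k+\frac12]$. The probability of this exception vanishes, because the lengths of these intervals tend to zero. So the bounded variable $\Delta$ converges in law to the uniform distribution on $[-\frac12,\frac12]$. Hence $\mu(\Delta)\to0$ and $\mu(|\Delta|)\to\frac14$, which gives the limit $1/8$.

Next, let $r=M/N\ge1$ and $\rho:=\mu(G^2)^{1/2}/\mathcal Z\ge1$. By (2), $\kappa_{\gamma_r}\le(r+\frac12)G/\mathcal Z+1$, so $\mu(\kappa_{\gamma_r}^2)^{1/2}\le5r\rho/2$. By (7), for $|f|\le1$,
$$\mathbb E[(\tilde\pi^M(f)-\pi_r(f))^2]^{1/2}\le5\rho/\sqrt N.$$
Each side of the claimed equivalence forces $M/N\to\infty$, the left side by Part 2. In that regime, the worst-case root mean-square error is $(1+\mathrm o(1))N/(8M)+\mathrm O(N^{-1/2})$. The equivalence follows. □

We call $\gamma>0$ a *witness* for $(\eta,r)$ if
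$$\eta(h_\gamma)<\alpha r\qquad\text{and}\qquad\eta(\ell_\gamma)>(1-\alpha)r.\tag{8}$$
Any witness satisfies $\gamma<\beta$, since otherwise $\ell_\gamma=0$.

**Lemma 2.** *Let $\eta$ be a probability measure with $\eta(\kappa_g)=r$ for some $g>0$. Then $\eta(h_g)<\alpha r$ if and only if $(\eta,r)$ has a witness.*

*Proof.* If $\eta(h_g)<\alpha r$, then $g$ is a witness. Conversely, let $\gamma$ be a witness. If $g\ge\gamma$, then $\eta(h_g)\le\eta(h_\gamma)<\alpha r$. If $g<\gamma$, then $\eta(h_g)=r-\eta(\ell_g)\le r-\eta(\ell_\gamma)<\alpha r$. □

**Proof (of Theorem 1).** Write $H(\eta):=\mathrm{KL}(\eta\|\mu)$, $p:=\mu(G<\beta)>0$ and $\mu_-:=\mu(\,\cdot\mid G<\beta)$. Taking $\eta=\mu_-$ in the definition of $I_r$ shows that
$$I_r\le\log(1/p)\quad\text{for all }r>0.\tag{9}$$
By Lemma 2, $I_r$ is the infimum of $H$ over all $\eta\in\mathcal P$ for which $(\eta,r)$ has a witness. Let $E_\gamma$ be the event that $\gamma$ is a witness for $(\mu^N,M/N)$. By Lemmas 1 and 2, $F=\bigcup_\gamma E_\gamma$ almost surely.

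*Step 1: the formula for $I_r$.* Fix $\gamma\in(0,\beta)$. Consider the convex problem of minimising $H$ over $\{\eta\in\mathcal P\mid H(\eta)<\infty\}$ subject to (8).

For $\phi$ bounded above, the Gibbs variational formula states that $H(\eta)-\eta(\phi)$ has minimum $-\log\mu(\mathrm e^\phi)$, attained at $\eta\propto\mathrm e^\phi\mu$. With $\phi=\theta\ell_\gamma-\lambda h_\gamma$, this shows that $J_r(\gamma)$ is the value of the Lagrange dual problem. Weak duality gives $I_r\ge\inf_\gamma J_r(\gamma)$.

For the converse, let $k$ be the essential supremum of $\ell_\gamma$. It is a positive integer because $\beta$ is regular.

- Suppose that $k>(1-\alpha)r$. Then $\mu(\,\cdot\mid\ell_\gamma=k)$ satisfies (8) and has finite $H$. Mixing with this measure shows that the infimum is unchanged if the inequalities in (8) are made weak. A convex problem with finite value and a strictly feasible point has no duality gap (Luenberger, 1969, Section 8.6). Hence $J_r(\gamma)\ge I_r$.
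- Suppose that $k\le(1-\alpha)r$. Taking $\lambda=0$ and $\theta\to\infty$ gives $J_r(\gamma)\ge-\log\mu(\ell_\gamma=k)\ge\log(1/p)\ge I_r$.

*Step 2: the case $\alpha=1$.* Let $J$ be the right-hand side of (3). Since $h_\gamma\ge\kappa_\beta$ for $\gamma<\beta$, Step 1 gives $I_r\ge J$.

For the converse, let $\eta\propto\mathrm e^{-\lambda\kappa_\beta}\mu$. If $\mu(\kappa_\beta)\le r$, take $\lambda=0$. Otherwise, choose $\lambda>0$ with $\eta(\kappa_\beta)=r$. This is possible because the tilted mean is continuous in $\lambda$ and tends to zero, as $\mu(\kappa_\beta=0)=p>0$. In both cases, $H(\eta)\le J$.

For $\varepsilon\in(0,1)$, the measure $\eta':=(1-\varepsilon)\eta+\varepsilon\mu_-$ satisfies $\eta'(\kappa_\beta)<r$, so $\gamma_r(\eta')<\beta$. By regularity, $\Psi_r(\eta')(G<\beta)>0$. Convexity of $H$ yields $I_r\le J+\varepsilon\log(1/p)$, which proves (3). Chernoff's bound applied to (4) now proves Part 2 for $\alpha=1$.

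*Step 3: Part 2 for $\alpha<1$.* Chernoff's bound and Step 1 give $\mathbb P(E_\gamma)\le\mathrm e^{-NI}$ for every $\gamma$. It remains to control the union over $\gamma$.

Let $U$ be the $\lceil\alpha M\rceil$th largest bid among particles with $G\ge\beta$. Let $V$ be the $(\lfloor(1-\alpha)M\rfloor+1)$th largest bid among particles with $G<\beta$. Each is set to zero if its group is empty. Then $E_\gamma=\{U<\gamma\le V\}$, and so $F=\{U<V\}$ almost surely.

Let $L$ be the number of particles with $G<\beta$, and write $\mathbb P_j:=\mathbb P(\,\cdot\mid L=j)$ whenever $\mathbb P(L=j)>0$. Under $\mathbb P_j$, the variables $U$ and $V$ are independent. Put $s_j:=\sup_\gamma\mathbb P_j(E_\gamma)$ and $S_j(\gamma):=\mathbb P_j(V\ge\gamma)$. Then
$$\mathbb P(L=j)\,s_j\le\mathrm e^{-NI},\qquad\mathbb P_j(U<\gamma)\,S_j(\gamma)\le s_j,\qquad\mathbb P_j(S_j(V)\le u)\le u.$$
Conditioning on $V$ and using the last two inequalities,
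$$\mathbb P_j(U<V)\le\mathbb E_j\Big[\min\Big\{1,\frac{s_j}{S_j(V)}\Big\}\Big]\le\int_0^1\min\Big\{1,\frac{s_j}u\Big\}\,\mathrm du\le\mathrm e^{-NI}+NIs_j,$$
where we split the integral at $\mathrm e^{-NI}$. Multiplying by $\mathbb P(L=j)$ and summing over $0\le j\le N$ proves Part 2.

*Step 4: the lower bound in Part 3.* Let $\gamma$ be a witness for $(\eta,r)$, where $H(\eta)<\infty$. By the law of large numbers, $u_N:=\eta^{\otimes N}(E_\gamma)\to1$. The data-processing inequality gives
$$NH(\eta)\ge-u_N\log\mathbb P(E_\gamma)-\log2.$$
Hence $\liminf N^{-1}\log\mathbb P(F)\ge-H(\eta)$, and we optimise over $\eta$.

*Step 5: the upper bound in Part 3.* By Part 2 and (9), it suffices to show that $r_j\to r$ implies $I_r\le c:=\liminf I_{r_j}$. Passing to a subsequence, choose $\eta_j\in\mathcal P$ and witnesses $g_j$ for $(\eta_j,r_j)$ such that $H(\eta_j)\to c$ and $w_j:=\eta_j(G<\beta)\to w$. Put $\eta_{j,-}:=\eta_j(\,\cdot\mid G<\beta)$. The chain rule gives
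$$H(\eta_j)\ge\mathrm{KL}(\mathrm{Ber}(w_j)\|\mathrm{Ber}(p))+w_j\,\mathrm{KL}(\eta_{j,-}\|\mu_-).\tag{10}$$
If $w=1$, then $c\ge\log(1/p)\ge I_r$. So assume that $w<1$.

Let $\zeta_j:=\mu_-$ if $\alpha=1$, and $\zeta_j:=\eta_{j,-}$ if $\alpha<1$. We claim that $H(\zeta_j)$ is bounded by some constant $C$. This is clear for $\alpha=1$. For $\alpha<1$, let $k_j:=\#\{k\mid\beta\ge g_ja_k\}$. Then
$$(1-\alpha)r_j<\eta_j(\ell_{g_j})\le w_jk_j,\qquad(1-w_j)k_j\le\eta_j(h_{g_j})<\alpha r_j.$$
These inequalities force $w_j>1-\alpha$. The claim now follows from (10), because $H(\eta_{j,-})=\mathrm{KL}(\eta_{j,-}\|\mu_-)+\log(1/p)$.

Fix $\varepsilon\in(0,1)$ and let $\eta_j':=(1-\varepsilon)\eta_j+\varepsilon\zeta_j$. For large $j$, we have $\eta_j'(h_{g_j})<(1-\varepsilon)\alpha r_j<\alpha r$. If $\alpha=1$, then $\eta'_j(\ell_{g_j})>0$. If $\alpha<1$, then for large $j$,
$$\eta_j'(\ell_{g_j})=\Big(1+\varepsilon\,\frac{1-w_j}{w_j}\Big)\eta_j(\ell_{g_j})>(1-\alpha)r.$$
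So $g_j$ is eventually a witness for $(\eta_j',r)$. Convexity gives $I_r\le c+\varepsilon C$, and we let $\varepsilon\to0$.

*Step 6: Part 4.* If $\beta>\beta^*$, then $\pi_r(G\ge\beta)<\alpha$, and Proposition 1 gives $\mathbb P(F)\to1$. Now let $\mu(\beta\le G<\beta^*)>0$. By Part 3, it suffices to show that $\mathbb P(F)$ decays exponentially.

If $\alpha=1$, then $\mu(\gamma_r\le G<\beta^*)=0$. Thus $\mu(\beta\le G<\gamma_r)>0$, so $\mu(\kappa_\beta)>r$ and Corollary 1 applies.

If $\alpha<1$, then $\pi_r(G\ge\beta)>\alpha$. Indeed, this mass equals 1 if $\beta\le\gamma_r$, and is at least $\alpha+\mu(\beta\le G<\beta^*)/r$ otherwise. Hence $\mu(h_{\gamma_r})>\alpha r$ and $\mu(\ell_{\gamma_r})<(1-\alpha)r$. Comparing a witness with $\gamma_r$ shows that, almost surely,
$$F\subseteq\{\mu^N(h_{\gamma_r})<\alpha M/N\}\cup\{\mu^N(\ell_{\gamma_r})>(1-\alpha)M/N\}.$$
The function $\ell_{\gamma_r}$ is bounded, and $h_{\gamma_r}$ can be capped as in Corollary 1. By Hoeffding's inequality, both events are exponentially unlikely. □

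**Proof (of Proposition 2).** The law of $G(X^1)$ charges every interval adjacent to $\gamma_r$. This gives $\beta^*=\gamma_r$ and $v>0$. The function $m$ is the sum of $\gamma\mapsto\mu(G\ge\gamma)$ and a non-increasing function, so $m'(\gamma_r)<0$.

Put $b_N(z):=\gamma_r+z/\sqrt N$. By (2) and dominated convergence, $\kappa_{b_N(z)}\to\kappa_{\gamma_r}$ in $L^2(\mu)$. Hence $\sqrt N(\mu^N(\kappa_{b_N(z)})-M/N)$ converges in law to $\mathrm N(m'(\gamma_r)z,v^2)$. By (5),
$$\mathbb P(\Gamma\ge b_N(z))\to\Phi(m'(\gamma_r)z/v).$$

The event in the proposition contains $\{\Gamma\ge b_N(z)\}$. If it occurs while $\Gamma<b_N(z-\varepsilon)$, then no $G(X^n)$ lies in $[b_N(z-\varepsilon),b_N(z))$. This interval has probability of exact order $N^{-1/2}$, so the chance that it is empty tends to zero. Letting $\varepsilon\to0$ finishes the proof. □

For Theorem 2, take $N$ independent trees with law $\mathbf P$, and let $\mathbf L^N$ be their empirical measure on $\Omega$. Let $\mathcal A_1$ be the set of the $N$ roots. Given $\mathcal A_s$, apply VR with potential $G_s$ to its positions, and let $\mathcal A_{s+1}$ consist of the first $K_u$ children of each $u\in\mathcal A_s$.

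The set $\mathcal A_{s+1}$ depends only on the first $s$ generations, so this construction realises Algorithm 2. By Assumption 2, the bids at each step are almost surely distinct. Hence Lemma 1 applies at each step.

**Lemma 3.** *Let $\mathbf Q\ll\mathbf P$ and $|f|\le1$. There are measurable functions $\varphi_1,\dots,\varphi_{t+2}$ on $\Omega$, not depending on $N$ and bounded uniformly in $f$, such that almost surely*
$$|\eta_t^N(f)-\eta_t^{\mathbf Q}(f)|+|\tilde\pi_t^N(f)-\bar\pi_t^{\mathbf Q}(f)|\le\max_i|\mathbf L^N(\varphi_i)-\mathbf Q(\varphi_i)|.$$

*Proof.* Use the cutoffs $g_1,\dots,g_t$ of $\mathbf Q$, and put $k_s:=\sup\kappa^{(s)}_{g_s}<\infty$. The functions $Z_s:=|B_s|$ and $Y(f):=\sum_{u\in B_t}f(x_u)$ are bounded on $\Omega$. Moreover, $\mathbf Q(Z_s)=1$ for $s\le t+1$.

Let $\mathcal B_s$ be the union of the sets $B_s$ over the $N$ trees, and let $D_s:=|\mathcal A_s\triangle\mathcal B_s|/N$. Then $D_1=0$. Let $\mathcal A'_{s+1}$ be the set of children obtained from $\mathcal A_s$ with the fixed cutoff $g_s$. A label in $\mathcal A_s\cap\mathcal B_s$ has the same children in $\mathcal A'_{s+1}$ and $\mathcal B_{s+1}$, so
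$$|\mathcal A'_{s+1}\triangle\mathcal B_{s+1}|\le k_sND_s.$$
By (6),
$$|\mathcal A_{s+1}\triangle\mathcal A'_{s+1}|=\big|N-|\mathcal A'_{s+1}|\big|\le\big|N-|\mathcal B_{s+1}|\big|+k_sND_s.$$
Therefore
$$D_{s+1}\le2k_sD_s+|(\mathbf L^N-\mathbf Q)(Z_{s+1})|.\tag{11}$$

Summing $f$ over the positions in generation $t$ gives
$$|\eta_t^N(f)-\eta_t^{\mathbf Q}(f)|\le D_t+|(\mathbf L^N-\mathbf Q)(Y(f))|.$$
Summing over the labels in generation $t+1$, with $f$ evaluated at the parent, gives
$$|\tilde\pi_t^N(f)-\bar\pi_t^{\mathbf Q}(f)|\le D_{t+1}+|(\mathbf L^N-\mathbf Q)(Y(\kappa^{(t)}_{g_t}f))|.$$
After iterating (11), we may take the $\varphi_i$ to be a large constant multiple of $Z_2,\dots,Z_{t+1}$, $Y(f)$ and $Y(\kappa_{g_t}^{(t)}f)$. □

Give the probability measures on $\Omega$ the topology and $\sigma$-field generated by the maps $\mathbf Q\mapsto\mathbf Q(\varphi)$, for bounded measurable $\varphi$. A *basic neighbourhood* of $\mathbf Q$ is a set $\{\mathbf R\mid\max_i|\mathbf R(\varphi_i)-\mathbf Q(\varphi_i)|<\varepsilon\}$ defined by finitely many such functions. Write $\mathbf H:=\mathrm{KL}(\,\cdot\,\|\mathbf P)$.

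**Lemma 4 (Sanov's theorem; Dembo and Zeitouni, 1998, Theorem 6.2.10).** *In this topology, the sets $\{\mathbf H\le c\}$, $c<\infty$, are compact. For measurable sets $O$ and $C$ which are open and closed, respectively,*
$$\liminf N^{-1}\log\mathbb P(\mathbf L^N\in O)\ge-\inf_O\mathbf H,\qquad\limsup N^{-1}\log\mathbb P(\mathbf L^N\in C)\le-\inf_C\mathbf H.$$

The next lemma lets us perturb the last generation while keeping the earlier cutoffs fixed.

**Lemma 5.** *Let $\mathbf H(\mathbf Q)<\infty$, $\mathrm{Leb}(S)>0$ and $\delta>0$. There is a probability measure $\zeta$ with a density that is positive almost everywhere on $S$ and with $\zeta(S)>1-\delta$, and there are laws $\mathbf Q_\varepsilon\ll\mathbf P$, $\varepsilon\in(0,1)$, such that*
$$\eta_t^{\mathbf Q_\varepsilon}=(1-\varepsilon)\eta_t^{\mathbf Q}+\varepsilon\zeta,\qquad\limsup_{\varepsilon\to0}\mathbf H(\mathbf Q_\varepsilon)\le\mathbf H(\mathbf Q).$$

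*Proof.* Use the cutoffs of $\mathbf Q$. For $d\in(0,1)$, define a law $\mathbf R$ as follows. The generations before $t$ have their law under $\mathbf Q$. Given these, the positions in generation $t$ are independent. A label in $B_t$ whose parent position $x$ satisfies $q_t(x,S)\ge d$ is drawn from $q_t(x,\cdot\,)$ conditioned on $S$. Every other label is drawn from $q_t(x,\cdot\,)$. For $t=1$, read $q_1$ in place of $q_t(x,\cdot\,)$.

By the chain rule,
$$\mathbf H(\mathbf R)\le\mathbf H(\mathbf Q)+\sup|B_t|\,\log(1/d)<\infty.$$
The laws $\mathbf Q$, $\mathbf R$ and $\mathbf Q_\varepsilon:=(1-\varepsilon)\mathbf Q+\varepsilon\mathbf R$ agree on the generations before $t$, so they share the cutoffs $g_1,\dots,g_{t-1}$. The displayed claims thus hold with $\zeta:=\eta_t^{\mathbf R}$, by linearity and by convexity of $\mathbf H$.

Since $q_t>0$, the density of $\zeta$ is positive almost everywhere on $S$. For the same reason, $q_t(x,S)>0$ for all $x$, so $\zeta(S)\to1$ as $d\to0$. □

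**Proof (of Theorem 2).** *Part 1.* Apply Lemma 3 with $\mathbf Q=\mathbf P$, and then Hoeffding's inequality to each $\varphi_i$.

*Part 2, lower bound.* Suppose that $\bar\pi_t^{\mathbf Q}(G_t\ge\beta)<\alpha$. By Lemma 3, $\mathbf Q$ has a basic neighbourhood $O$ such that $\{\mathbf L^N\in O\}\subseteq F_t$ almost surely. Lemma 4 gives $\liminf N^{-1}\log\mathbb P(F_t)\ge-\mathbf H(\mathbf Q)$, and we optimise over $\mathbf Q$.

*Part 2, upper bound.* As in Section 2.3, we may assume that $\beta$ is regular for $G_t$ and Leb. This changes neither $\mathbb P(F_t)$ nor $\mathcal I_t$. Below, $\kappa$, $h$ and $\ell$ are built from $G_t$, so they are bounded.

We claim that every $\mathbf Q$ with $\mathbf H(\mathbf Q)<\mathcal I_t$ has a basic neighbourhood $O$ for which $F_t\cap\{\mathbf L^N\in O\}$ is null for all $N$. Write $\eta:=\eta_t^{\mathbf Q}$ and $g:=g_t$. By the definition of $\mathcal I_t$, we have $\eta(h_g)\ge\alpha$.

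- *Let $\alpha<1$.* Suppose that $\eta(h_g)=\alpha$. Then $\eta(\ell_g)=1-\alpha>0$, so $S:=\{g\le G_t<\beta\}$ has positive Lebesgue measure. On $S$, we have $h_g=0$ and $\ell_g\ge1$. For small $\delta$, Lemma 5 therefore gives $\zeta(h_g)<\alpha$ and $\zeta(\ell_g)>1-\alpha$. So $g$ is a witness for $(\eta_t^{\mathbf Q_\varepsilon},1)$ for every $\varepsilon$, and Lemma 2 gives $\mathcal I_t\le\mathbf H(\mathbf Q_\varepsilon)$. Letting $\varepsilon\to0$ contradicts $\mathbf H(\mathbf Q)<\mathcal I_t$.

  Hence $\bar\pi_t^{\mathbf Q}(G_t\ge\beta)>\alpha$, and Lemma 3 supplies $O$.

- *Let $\alpha=1$.* Suppose that $\eta(\kappa_\beta)\le1$. Apply Lemma 5 to $S:=\{G_t<\beta\}$, on which $\kappa_\beta=0$. For small $\delta$, we have $\zeta(\kappa_\beta)<1$, so $\eta_t^{\mathbf Q_\varepsilon}(\kappa_\beta)<1$. The time-$t$ cutoff of $\mathbf Q_\varepsilon$ is therefore below $\beta$. By regularity and the positivity of $\zeta$ on $S$, we get $\bar\pi_t^{\mathbf Q_\varepsilon}(G_t<\beta)>0$. This gives the same contradiction.

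  Hence $\eta(\kappa_\beta)>1$. Lemma 3 supplies $O$ such that $\eta_t^N(\kappa_\beta)>1$ almost surely on $\{\mathbf L^N\in O\}$. By (4), this excludes $F_t$.

This proves the claim. If $\mathcal I_t=0$, the upper bound is trivial. Otherwise, let $0\le c<\mathcal I_t$. By compactness, finitely many of these neighbourhoods cover $\{\mathbf H\le c\}$. The complement $C$ of their union is closed and measurable, with $\inf_C\mathbf H\ge c$. Almost surely, $F_t\subseteq\{\mathbf L^N\in C\}$. Lemma 4 gives $\limsup N^{-1}\log\mathbb P(F_t)\le-c$, and we let $c\uparrow\mathcal I_t$.

*Part 3.* If $\beta>\beta_t^*$, then $\bar\pi_t(G_t\ge\beta)<\alpha$, and Part 1 applies.

Now suppose that $\mathrm{Leb}(\beta\le G_t<\beta_t^*)>0$. Since $\eta_t$ has a positive density, $\eta_t(\beta\le G_t<\beta_t^*)>0$. The argument in Step 6 of the proof of Theorem 1, with $\mu=\eta_t$ and $r=1$, gives $\bar\pi_t(G_t\ge\beta)>\alpha$ if $\alpha<1$, and $\eta_t(\kappa^{(t)}_\beta)>1$ if $\alpha=1$. By Part 1, together with (4) in the second case, $\mathbb P(F_t)$ decays exponentially. Part 2 then yields $\mathcal I_t>0$. □
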